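\documentclass{amsart}
\usepackage{amssymb,tikz,hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\Inf}{\operatorname{Inf}}
\newcommand{\E}{\mathbf E}

\title[Exact values and sharp bounds for Search and Rescue]{Exact values and sharp bounds for Search and Rescue on a poset}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the ordered and the chained Search and Rescue games of Brethouwer and Fokkink, with independent risks. Their formula for the ordered game is only a lower bound. We determine when it is exact, and show that the value exceeds it by at most the sharp factor $\kappa=1.2984\ldots$. We solve the game if every location lies below one maximum or below all maxima, and on series-parallel posets if a full search succeeds with probability at least $\frac12$. Computing the value on a general poset is NP-hard. Under the Small Set Expansion Hypothesis, so is approximating it within any constant factor less than $\kappa$. We also extend their antichain formula for the chained game to posets of arbitrary subgames in which locations may be skipped.
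\end{abstract}
\maketitle

\section{Introduction}

In a search-and-rescue game, or SR game, Hider picks a location $h$ in a finite set $X$ and Searcher inspects locations one at a time. The inspection of $x$ succeeds with a known probability $p_x$, and a single failure ends the operation. Searcher wins if she reaches $h$ and inspects it successfully. In this paper the inspections are always independent and $0<p_x<1$.

The game is due to Lidbetter~\cite{L}, who solved it on unordered sets and on trees. Later work treats cycles~\cite{LX}, overlooked targets~\cite{HL}, and quiz shows~\cite{YLB}. Brethouwer and Fokkink~\cite{BF} put a partial order on $X$. In their ordered game, or OSR game, Searcher may skip locations, but she may never inspect a location that lies below an earlier one. In their chained game, or CSR game, each location must lie above the previous one. They give a formula for the value of each game on every poset. For the CSR game it is a maximum over antichains~\cite[Theorem 6]{BF}. For the OSR game it is~\cite[Theorem 3]{BF}
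\begin{equation}\label{old}
V_0(X)=\left(O_X+\frac{Pr(M)\,O_M}{1-Pr(M)}\right)^{-1},
\end{equation}
where $M$ is the set of maximal elements, $Pr(S)=\prod_{x\in S}p_x$, and $O_S=\sum_{x\in S}(1-p_x)/p_x$. We refer throughout to the arXiv version of~\cite{BF}.

\begin{figure}[htbp]
\centering
\begin{tikzpicture}[->]
\node[draw,circle,label=left:{$a$}] (a) at (0,0) {1/2};
\node[draw,circle,label=left:{$b$}] (b) at (0,1.6) {1/2};
\node[draw,circle,label=right:{$c$}] (c) at (2,1.6) {1/2};
\draw (a)--(b);
\end{tikzpicture}
\caption{A poset on which the OSR game has value $\frac7{25}$.}\label{fig}
\end{figure}

Formula~\eqref{old} is not always the value. For the poset in Fig.~\ref{fig} it gives $\frac3{11}$. The searches $cab$, $abc$ and $bc$ are allowed, and their rescue probabilities at $(a,b,c)$ are
\[
\left(\tfrac14,\tfrac18,\tfrac12\right),\qquad
\left(\tfrac12,\tfrac14,\tfrac18\right),\qquad
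\left(0,\tfrac12,\tfrac14\right).
\]
If Searcher mixes them in the ratio $8:10:7$, then she rescues with probability $\frac7{25}>\frac3{11}$ at every location. The lower bound in~\cite{BF} is correct. The proof of the upper bound needs every non-maximal element to lie below every maximal one, and here $a$ is not below $c$.

This reopens the OSR game. When is the formula right, and how wrong can it be? What should replace it? We show that it is right precisely under the condition just mentioned, and that the value $V(X)$ always satisfies $V_0(X)\le V(X)\le\kappa V_0(X)$, with the sharp constant
\[
\kappa=\max_{t>0}\left(1+\frac1t\right)\left(1-e^{-t}\right)=1.2984\ldots
\]
We give a better formula, which is exact if and only if every location lies below just one maximal element or below all of them. We also solve series-parallel posets with $Pr(X)\ge\frac12$. On general posets the value is NP-hard to compute. Under the Small Set Expansion Hypothesis it is NP-hard even to improve on the factor $\kappa$.

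The formula for the CSR game is correct, and we extend it. The elements of the poset may be replaced by arbitrary subgames in which skipping is allowed. In particular, this solves the game with skipping on every directed graph, with or without cycles.

Section~2 reduces the value of these games to one parameter, which we call the residue. Section~3 deals with the OSR game and Section~4 with the CSR game. The hardness results are in Section~5.

\section{Definitions and notation}

A \emph{search} is a sequence $\sigma$ of distinct locations, possibly empty. We write $Pr(\sigma)$ for the product of $p_x$ over $\sigma$. The payoff $\Pi(\sigma,x)$ is the product of the success probabilities up to and including $x$, and it is zero if $x$ does not occur in $\sigma$. A \emph{search system} on a nonempty set $X$ is a family of allowed searches that contains all singletons and is closed under taking subsequences. Both the OSR game and the CSR game are played on search systems. The value of the game under discussion is $V(X)$.

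Following~\cite{BF}, we call a maximal element a \emph{maximum}. The odds of failure of a location and of a set are
\[
o_x=\frac1{p_x}-1,\qquad \omega_S=\frac1{Pr(S)}-1=\prod_{x\in S}(1+o_x)-1.
\]
Thus $O_S=\sum_{x\in S}o_x$ and $O_S\le\omega_S\le e^{O_S}-1$. The probability that $\sigma$ first fails at $x$ is $o_x\Pi(\sigma,x)$. This gives an identity that is also used in~\cite{BF,HL}:
\begin{equation}\label{balance}
\sum_{x\in X}o_x\Pi(\sigma,x)=1-Pr(\sigma).
\end{equation}

A \emph{plan} $\mu$ puts nonnegative weights on the allowed searches. Its \emph{mass} is $|\mu|=\sum_\sigma\mu(\sigma)$, its \emph{yield} at $x$ is $\sum_\sigma\mu(\sigma)\Pi(\sigma,x)$, and its \emph{surviving mass} is $s(\mu)=\sum_\sigma\mu(\sigma)Pr(\sigma)$. A plan is \emph{exact} if all yields are equal to one. By~\eqref{balance} an exact plan has $|\mu|=O_X+s(\mu)$. The \emph{residue} $r(X)$ is the least surviving mass of an exact plan.

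\begin{lemma}\label{residue}
Every search system has an exact plan, and
\[
\frac1{V(X)}=O_X+r(X),\qquad r(X)\ge\frac{O_X}{\omega_X}.
\]
An exact plan with surviving mass $r(X)$, divided by its mass, is optimal for Searcher.
\end{lemma}

\begin{proof}
The least mass of a plan with all yields $\ge1$ is $1/V(X)$. Among these plans of least mass, which form a compact set, take one with the largest surviving mass. Suppose its yield at $x$ exceeds one. Move a little weight from a search that contains $x$ to the same search without $x$. No other yield goes down and the surviving mass goes up, a contradiction. So the plan is exact, and no exact plan has smaller mass. Finally, $s(\mu)\ge Pr(X)|\mu|$ gives $r(X)\ge Pr(X)(O_X+r(X))$, which is the stated inequality.
\end{proof}

We build plans by \emph{gluing}. Suppose that a plan is a sum of three plans $\zeta+\nu+\nu'$ with $s(\zeta)=|\nu|>0$, and that the concatenation $\alpha\sigma$ is allowed whenever $\zeta(\alpha)\nu(\sigma)>0$. Replace $\zeta+\nu$ by the weights $\zeta(\alpha)\nu(\sigma)/|\nu|$ on the searches $\alpha\sigma$. All yields stay the same and the mass goes down by $|\nu|$. We say that $\zeta$ is glued to $\nu$.

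\section{Ordered Search and Rescue}

This section is about the OSR game. The \emph{gain} of $x$ in $\sigma$ is
\[
g(\sigma,x)=\Pi(\sigma,x)/Pr(\sigma).
\]
If $x$ occurs in $\sigma$, then this is the product of $1+o_z$ over the locations $z$ that come after~$x$. By~\eqref{balance}, for any real numbers $y_x$,
\begin{equation}\label{hider}
\sum_x(o_x+y_x)\Pi(\sigma,x)=1+Pr(\sigma)\Big(\sum_xy_xg(\sigma,x)-1\Big).
\end{equation}

\begin{lemma}\label{certificate}
Suppose that $y\ge0$ and $\sum_xy_xg(\sigma,x)\le1$ for every linear extension $\sigma$ of $X$. Then $r(X)\ge\sum_xy_x$. If equality holds, then it is optimal to hide in $x$ with probability proportional to $o_x+y_x$.
\end{lemma}

\begin{proof}
Every allowed search is a subsequence of a linear extension. To see this, insert before each of its locations, in an admissible order, the smaller elements that have not been listed yet, and put the rest at the end. Insertions do not decrease gains. Hence~\eqref{hider} is at most one for all allowed searches, and $1/V(X)\ge O_X+\sum_xy_x$.
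\end{proof}

\textbf{A single chain.} List the elements of a poset in a linear extension $x_1,\ldots,x_n$. The \emph{chain plan}, taken from~\cite{BF}, puts weight $o_{x_i}$ on each suffix $x_i\cdots x_n$ and an extra weight one on the whole list. Its yield at $x_j$ is
\[
p_{x_1}\cdots p_{x_j}+\sum_{i\le j}(1-p_{x_i})p_{x_{i+1}}\cdots p_{x_j}=1.
\]
Its surviving mass is its yield at $x_n$. Therefore $r(X)\le1$ for every poset.

\medbreak
\textbf{Unrelated blocks.} Searcher can do better if she is free to choose the order of several blocks. We let her rotate them. Cyclic shifts have been used in this way for unordered sets in~\cite{CDHW}.

\begin{lemma}\label{cyclic}
Let $X$ be partitioned into a down-set $Z$, possibly empty, and nonempty blocks $C_1,\ldots,C_k$, where $k\ge1$ and elements of different blocks are incomparable. Let $C$ be the union of the blocks. Then
\[
r(X)\le\frac{\omega_{C_1}+\cdots+\omega_{C_k}}{\omega_C}.
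\]
\end{lemma}

\begin{proof}
List each block in a linear extension. Write $P_i=Pr(C_i)$ and $P=Pr(C)$, and let $\tau_i=C_{i+1}\cdots C_{i-1}$ be the list of the other blocks in cyclic order. For each $x\in C_i$, put weight $o_x$ on the suffix of $C_i$ that starts in $x$, followed by $\tau_i$. Put an extra weight $\omega_{C_i}/\omega_C$ on $C_i\tau_i$.

The mass that starts in $C_i$ and survives that block is
\[
1-P_i+P_i\frac{\omega_{C_i}}{\omega_C}=\frac{1-P_i}{1-P}.
\]
The mass that arrives at the beginning of $C_j$ from other blocks is therefore the telescoping sum
\[
\sum_{i\ne j}\frac{1-P_i}{1-P}\,P_{i+1}\cdots P_{j-1}=\frac{1-P/P_j}{1-P}=1-\frac{\omega_{C_j}}{\omega_C}.
\]
Together with the extra weight this makes one. Inside $C_j$ we thus see the chain plan, and so our plan is exact on $C$. Its mass is $c=O_C+\sum_i\omega_{C_i}/\omega_C$. Like every exact plan, it has mass greater than one.

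If $Z$ is nonempty, glue a chain plan for $Z$ to the fraction $1/c$ of this plan. The result is exact on $X$ and has mass $O_Z+c$.
\end{proof}

We call this the \emph{cyclic plan}. There is a natural choice of blocks. For $m\in M$, let $C_m$ be the set of all $x$ for which $m$ is the only maximum $\ge x$. Elements of different $C_m$ are incomparable. The remaining locations lie below two or more maxima and form a down-set $Z$.

\begin{theorem}\label{main}
Let $C=\bigcup_{m\in M}C_m$. The value of the OSR game satisfies
\begin{equation}\label{new}
V(X)\ge\left(O_X+\frac{\sum_{m\in M}\omega_{C_m}}{\omega_C}\right)^{-1}.
\end{equation}
Equality holds if and only if every location outside $C$ lies below all maxima. In that case the cyclic plan is optimal for Searcher. An optimal Hider strategy is proportional to $o_x$ at a non-maximal $x$, and to $o_m+\omega_{C_m}/\omega_C$ at a maximum $m$.
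\end{theorem}

\begin{proof}
The inequality is Lemma~\ref{cyclic}. Suppose that all of $Z$ lies below all maxima. Consider a linear extension $\sigma$ that visits the maxima in the order $m_1,\ldots,m_k$. Every location after $m_i$ belongs to some $C_{m_j}$ with $j>i$. Hence
\[
\sum_i\omega_{C_{m_i}}g(\sigma,m_i)\le\sum_i\omega_{C_{m_i}}\prod_{j>i}(1+\omega_{C_{m_j}})=\omega_C.
\]
Apply Lemma~\ref{certificate} with $y_m=\omega_{C_m}/\omega_C$ on $M$ and $y=0$ elsewhere. This gives equality in~\eqref{new} and the optimality of both strategies.

Conversely, suppose that equality holds, so that the cyclic plan is optimal. We may assume that $|M|\ge2$. Scale an optimal Hider strategy to total weight $1/V(X)$ and write it as $o_x+y_x$, with $y_x$ real. By~\eqref{hider},
\begin{equation}\label{slack}
\sum_xy_xg(\sigma,x)\le1
\end{equation}
for all allowed searches, with equality on the support of the cyclic plan.

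If $x$ is not a maximum, then this support contains two searches of the form $x\sigma$ and $\sigma$. The locations of $\sigma$ have the same gains in both, so $y_x=0$. If $m$ is a maximum, then the support contains $C_m\tau_m$ and $\tau_mC_m$, and $m$ is the last element of $C_m$. With $u=\sum_xy_xg(\tau_m,x)$ we find
\[
y_m(1+\omega_{C\setminus C_m})+u=1,\qquad y_m+u(1+\omega_{C_m})=1.
\]
Eliminating $u$ gives $y_m=\omega_{C_m}/\omega_C>0$.

Now suppose that some $z\in Z$ is not below $m$. Then the search $C_m\,z\,\tau_m$ is allowed. Compared with $C_m\tau_m$, the gain of $m$ is strictly larger and the gains of the other maxima are the same. This contradicts~\eqref{slack}.
\end{proof}

The theorem solves the game on every poset with at most two maxima, and on every disjoint union of posets that each have a greatest element. In Fig.~\ref{fig} the blocks $\{a,b\}$ and $\{c\}$ have odds $3$ and $1$. The residue is $\frac47$, the value is $\frac7{25}$, and Hider uses the ratio $7:10:8$.

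\begin{corollary}\label{sharp}
For every poset, $V_0(X)\le V(X)\le\kappa V_0(X)$, and $\kappa$ cannot be replaced by a smaller constant. We have $V(X)=V_0(X)$ if and only if every non-maximal location lies below every maximum.
\end{corollary}

\begin{proof}
Note that $1/V_0(X)=O_X+O_M/\omega_M$. For positive $w_i$, put
\[
\phi(w_1,\ldots,w_k)=\frac{\sum_iw_i}{\prod_i(1+w_i)-1}.
\]
If $k=1$ then $\phi=1$. If $k\ge2$ then $\phi$ is strictly decreasing in each variable. Indeed, its derivative in $w_1$ has the sign of $1-\prod_{i>1}(1+w_i)^{-1}-\sum_{i>1}w_i$, which is negative. We have $\omega_{C_m}\ge o_m$, with equality if and only if $C_m=\{m\}$. So
\[
r(X)\le\frac{\sum_m\omega_{C_m}}{\omega_C}\le\frac{O_M}{\omega_M}\le1,
\]
and the middle inequality is strict unless $|M|=1$ or $C=M$. With Theorem~\ref{main}, this proves $V_0\le V$ and the condition for equality.

By Lemma~\ref{residue} and $Pr(X)\ge e^{-O_X}$,
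\[
\frac{V(X)}{V_0(X)}\le\frac{O_X+1}{O_X+O_X/\omega_X}=\left(1+\frac1{O_X}\right)(1-Pr(X))\le\kappa.
\]
For sharpness, take $n$ unrelated chains of two elements, with odds $t/n$ at the bottom and $1/n^2$ at the top. As $n\to\infty$ we have $1/V_0\to t+1$. By Theorem~\ref{main}, $1/V\to t+t/(e^t-1)=t/(1-e^{-t})$. Now choose the best $t$.
\end{proof}

\textbf{Series-parallel posets.} These are built from singletons by disjoint unions $A+B$ and ordinal sums $A\oplus B$, in which all of $A$ lies below all of $B$. The rule for $A+B$ in the next theorem is Lidbetter's recursion for trees~\cite{L} in different variables. In his game Searcher cannot skip the internal nodes. Here she can, and we need a bound on the total risk to make her searches fit together.

\begin{theorem}\label{sp}
If $X$ is series-parallel and $Pr(X)\ge\frac12$, then its residue is obtained from any decomposition of $X$ by the rules
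\[
r(\{x\})=1,\qquad r(A\oplus B)=r(B),\qquad r(A+B)=\frac{\omega_Ar(A)+\omega_Br(B)}{\omega_{A\cup B}}.
\]
\end{theorem}

\begin{proof}
Let $R_X$ be the number that the rules produce. We prove two statements by induction.
\begin{itemize}
\item[(H)] There is a $w\ge0$ with $\sum_xw_x=\omega_XR_X$, such that $\sum_xw_x\Pi(\alpha,x)\le1-Pr(\alpha)$ for every prefix $\alpha$ of a linear extension.
\item[(S)] There is an exact plan with surviving mass $R_X$ that puts weight at least $R_X$ on linear extensions of $X$.
\end{itemize}
By Lemma~\ref{certificate} with $y=w/\omega_X$, they imply that $r(X)=R_X$. They hold for a singleton, with $w_x=o_x$. Assume them for $A$ and $B$, and write $P_A=Pr(A)$ and $P_B=Pr(B)$. In particular $R_A,R_B\le1$.

Let $X=A\oplus B$. For (H), multiply the weights on $B$ by $\omega_X/\omega_B$ and put $w=0$ on $A$. Only prefixes that contain $A$ need to be checked. Such a prefix has $Pr(\alpha)=P_AQ$ with $P_B\le Q\le1$, and
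\[
\sum_xw_x\Pi(\alpha,x)\le\frac{1-P_AP_B}{1-P_B}(1-Q)\le1-P_AQ.
\]
The last inequality is linear in $Q$ and holds at both endpoints. For (S), take a chain plan for $A$. Glue weight $R_B$ of its complete list to weight $P_AR_B$ of linear extensions in the plan for $B$. Glue the rest of the chain plan to weight $1-P_AR_B$ of what remains of the plan for $B$. This is possible because that plan has mass greater than one. The result has mass $O_X+R_B$ and satisfies (S).

Let $X=A+B$. For (H), keep the weights on $A$ and $B$. By~\eqref{balance} we need $\sum_x(o_x-w_x)\Pi(\alpha,x)\ge0$. The terms with $x\in A$ are those of the subsequence of $\alpha$ in $A$, multiplied by positive nonincreasing factors that come from $B$. Without the factors all partial sums are nonnegative. By summation by parts, the sum with the factors is nonnegative as well. The same holds for $B$.

For (S), solve $v+P_Au=R_A$ and $u+P_Bv=R_B$. This gives
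\[
u=\frac{R_B-P_BR_A}{1-P_AP_B},\qquad v=\frac{R_A-P_AR_B}{1-P_AP_B}.
\]
We have $u>0$, since $R_B\ge O_B/\omega_B>P_B$. The inequality $u\le R_A$ is equivalent to $R_B\le R_A(1+Pr(X)\omega_A)$. It holds because $R_B\le1$, $Pr(X)\ge\frac12$, and
\[
R_A\ge\frac{O_A}{\omega_A}\ge\frac{\log(1+\omega_A)}{\omega_A}\ge\frac1{1+\omega_A/2}.
\]
Likewise $0<v\le R_B$. Reserve weight $u$ of linear extensions in the plan for $A$, and weight $v$ of linear extensions in the plan for $B$. The unreserved part for $A$ has surviving mass $R_A-P_Au=v$, and we glue it to the reserved part for $B$. We do the same with the roles reversed. The new plan is exact, with surviving mass
\[
R_A+R_B-u-v=P_Au+P_Bv=R_X.
\]
Its weight on linear extensions is at least $(R_A-u)+(R_B-v)=R_X$.
\end{proof}

\section{Chained Search and Rescue}

Let $Q$ be a finite poset. For each $q\in Q$ take an arbitrary search system on a set $X_q$, with the sets disjoint. In the \emph{chained game of subgames} on $X=\bigcup_qX_q$, Searcher picks a chain $q_1<\cdots<q_k$ and performs an allowed search of each $X_{q_i}$ in turn. This is again a search system. For an antichain $A\subset Q$, let $A^-$ be the union of the $X_q$ with $q\le a$ for some $a\in A$.

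\begin{theorem}\label{chained}
The value of the chained game of subgames is given by
\[
\frac1{V(X)}=\max_A\Big(O_{A^-}+\sum_{a\in A}r(X_a)\Big),
\]
where $A$ runs over the antichains of $Q$. Given solutions of the subgames, the value and an optimal Searcher strategy follow from one maximum flow computation.
\end{theorem}

\begin{proof}
Write $r_q=r(X_q)$ and $c_q=O_{X_q}+r_q$. Take an exact plan of mass $1/V(X)$ and an antichain $A$. The part of a search that lies in $A^-$ is a prefix. Keeping only these prefixes gives an exact plan $\mu$ on $A^-$ of the same mass, so $1/V(X)=O_{A^-}+s(\mu)$. A search of $\mu$ that meets $X_a$, for $a\in A$, ends there. Write it as $\alpha\sigma$, where $\sigma$ is its part in $X_a$, and give weight $\mu(\alpha\sigma)Pr(\alpha)$ to $\sigma$. These weights add up to an exact plan on $X_a$. Therefore the searches that end in $X_a$ contribute at least $r_a$ to $s(\mu)$, and $1/V(X)\ge O_{A^-}+\sum_{a\in A}r_a$.

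For the converse we adapt Fulkerson's proof of Dilworth's theorem~\cite{F}. Choose numbers $f_{qq'}\ge0$ for $q<q'$ with the largest possible sum $f$, subject to
\[
\sum_{q'}f_{qq'}\le r_q,\qquad\sum_qf_{qq'}\le c_{q'}.
\]
Let weight $c_{q'}-\sum_qf_{qq'}$ start in $X_{q'}$. On entering $X_q$, Searcher draws a search from a normalized exact plan of mass $c_q$. If she survives, she moves to $X_{q'}$ with probability $f_{qq'}/r_q$, and she stops with the remaining probability. By induction along $Q$, the mass that enters $X_q$ is $c_q$ and the mass that survives it is $r_q$. So this is an exact plan, of mass $\sum_qc_q-f$.

By the max-flow min-cut theorem there are $I,J\subset Q$ with $f=\sum_Ir_q+\sum_Jc_q$, such that every pair $q<q'$ has $q\in I$ or $q'\in J$. Let $A$ be the set of maxima of $D=Q\setminus J$. Then $D\setminus A\subset I$, and
\[
\frac1{V(X)}\le\sum_Dc_q-\sum_Ir_q\le\sum_DO_{X_q}+\sum_Ar_a\le O_{A^-}+\sum_Ar_a.\qedhere
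\]
\end{proof}

A singleton has residue one. If all subgames are singletons, then we recover the formula $\max_A(O_{A^-}+|A|)$ of~\cite[Theorem 6]{BF}.

\medbreak
\textbf{The game on a directed graph.} Suppose that Searcher walks along a directed graph from a vertex of her choice. At each visit she either inspects the vertex or passes it without risk. If the graph is acyclic, then this is the CSR game. In general, let the $X_q$ be the strong components, ordered by reachability. Inside a component every search is allowed, so $r(X_q)=O_{X_q}/\omega_{X_q}$ by Theorem~\ref{main}. Theorem~\ref{chained} now solves the game in polynomial time.

\section{The complexity of ordered Search and Rescue}

We return to the OSR game. We first show that its value is hard to compute, and then that it is hard to approximate under a standard hypothesis.

\medbreak
\textbf{Small risks.} Give each location a length $t_x>0$ and let $L$ be the total length. For a linear extension $\sigma$, let $c(\sigma,x)$ be the length up to and including $x$. Let $\gamma$ be the minimum of $\max_x\E\,c(\sigma,x)$ over random linear extensions. This is the value of the search game with precedence constraints in~\cite{HLP}.

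\begin{lemma}\label{linear}
If $p_x=1-\epsilon t_x$ and $0<\epsilon L<1$, then
\[
0\le\gamma-\frac{1-V(X)}{\epsilon}\le2\epsilon L^2.
\]
\end{lemma}

\begin{proof}
A linear extension has $\Pi(\sigma,x)\ge1-\epsilon c(\sigma,x)$. Hence $V(X)\ge1-\epsilon\gamma\ge1-\epsilon L$. An optimal random search $\sigma$ therefore skips each location with probability at most $\epsilon L$. Its total skipped length $\Delta$ satisfies $\E\Delta\le\epsilon L^2$. Complete $\sigma$ to a linear extension $\bar\sigma$. For every $x$,
\[
\Pi(\sigma,x)\le1-\epsilon c(\bar\sigma,x)+\epsilon\Delta+\tfrac12\epsilon^2L^2.
\]
If $x$ is searched, this follows from $1-u\le e^{-u}\le1-u+u^2/2$ for $u\ge0$. If $x$ is skipped, the right-hand side is positive. Taking expectations and minimizing over $x$ gives $V(X)\le1-\epsilon\gamma+\frac32\epsilon^2L^2$.
\end{proof}

We reduce from linear arrangement, as Lawler did for scheduling with precedence constraints~\cite{La}. In a game there is the additional difficulty that the reduction cannot prescribe Hider's distribution.

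\begin{theorem}\label{np}
Computing the value of the OSR game is NP-hard. This holds even if chains have at most two elements and there are only two success probabilities, with denominators bounded by a polynomial in $|X|$. There is no fully polynomial approximation scheme unless $\mathrm P=\mathrm{NP}$.
\end{theorem}

\begin{proof}
Take a graph with $n$ vertices and $k\ge1$ edges. For a numbering $\pi$ of the vertices by $1,\ldots,n$, let $\lambda(\pi)$ be the sum of $|\pi(u)-\pi(v)|$ over the edges $uv$. It is NP-hard to compute $\lambda=\min_\pi\lambda(\pi)$, see~\cite{GJS}. Let $X$ consist of the vertices and the edges, with each edge below its two endpoints. Edges have length one and vertices have length $T=20nk^2$, so $L=nT+k$. We claim that
\begin{equation}\label{claim}
|\gamma-\gamma_0|\le\frac{2k^2}T=\frac1{10n},\qquad\text{where }\gamma_0=\frac{(n+1)L+\lambda}{2n}.
\end{equation}

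An edge costs less than its endpoints, so only the vertices matter for $\gamma$. Searcher may therefore postpone each edge until it is needed for the next vertex. A search is then described by a numbering $\pi$, and $c(\pi,v)=T\pi(v)+e_\pi(v)$. Here $e_\pi(v)\in[0,k]$ counts the edges that meet the first $\pi(v)$ vertices. The edge $uv$ is counted $n+1-\min\{\pi(u),\pi(v)\}$ times, so
\begin{equation}\label{total}
\sum_vc(\pi,v)=\frac{Tn(n+1)}2+\sum_{uv}\left(n+1-\frac{\pi(u)+\pi(v)}2\right)+\frac{\lambda(\pi)}2.
\end{equation}
A uniformly random numbering shows that $\gamma\le T(n+1)/2+k$. An optimal strategy thus has $\E\pi(v)\le(n+1)/2+k/T$ for all $v$. Taking expectations in~\eqref{total} gives $n\gamma\ge n\gamma_0-k^2/T$.

For the upper bound, mix an optimal arrangement and its reverse with equal probabilities. Each vertex has expected position $(n+1)/2$. By~\eqref{total} the expected cost of $v$ is $\gamma_0+d_v$, where $\sum_vd_v=0$ and $|d_v|\le k$. A second strategy corrects the imbalance. It puts $v$ first with probability $(1+d_v/k)/n$ and orders the other vertices uniformly. Then $\E\pi(v)=(n+1)/2-d_v/(2k)$, so $v$ costs at most $\gamma_0+k-Td_v/(2k)$. Use the second strategy with probability $2k/(T+2k)$ and the first one otherwise. The terms with $d_v$ cancel and $\gamma\le\gamma_0+2k^2/T$. This proves~\eqref{claim}.

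Apply Lemma~\ref{linear} with $\epsilon=1/(20nL^2)$. It gives
\[
\left|\frac{2n(1-V(X))}{\epsilon}-(n+1)L-\lambda\right|\le\frac25.
\]
We recover the integer $\lambda$ by rounding, even if $V(X)$ is only known up to an error $\epsilon/(40n)$.
\end{proof}

The game with value $\gamma$ in this proof is a submodular search game, in which a set $S$ of vertices costs $T|S|$ plus the number of edges that meet $S$. Fokkink, Lidbetter and V\'egh~\cite{FLV} left the complexity of solving such games open. By~\eqref{claim} it is NP-hard to compute the value, and hence to list an optimal Searcher strategy.

\medbreak
\textbf{Moderate risks.} The factor $\kappa$ arises when $O_X$ is close to $1.79$. We show that in this range it is hard to tell whether the residue is near the lower bound $O_X/\omega_X$ or near the upper bound one.

Let $G$ be a regular edge-weighted graph on a vertex set $W$. The \emph{density} of $U\subset W$ is $|U|/|W|$. Let $e(U)$ be the probability that a uniform vertex and a random neighbor both lie in $U$. The \emph{Small Set Expansion Hypothesis}~\cite{RS}, or SSEH, says that for every $\eta>0$ there is a $\delta\in(0,\frac12]$ for which it is NP-hard to distinguish the following cases.
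\begin{itemize}
\item[] \emph{Yes:} some $S\subset W$ of density $\delta$ has $e(S)\ge(1-\eta)\delta$.
\item[] \emph{No:} every $S\subset W$ of density $\delta$ has $e(S)\le\eta\delta$.
\end{itemize}
Here $\delta|W|$ is an integer, which we may take to be at least two. In the No case, for all $\Lambda\ge1$,
\begin{equation}\label{expansion}
e(U)\le2\Lambda^2\eta\delta\quad\text{if $U$ has density at most $\Lambda\delta$.}
\end{equation}
If $U$ has density less than $\delta$, this follows by enlarging $U$. Otherwise, a random subset of $U$ of density $\delta$ contains any given edge in $U$ with probability at least $1/(2\Lambda^2)$.

Give $\{0,1\}^N$ the product measure in which each bit is one with probability $b$. The \emph{influence} $\Inf_i(f)$ is the expected variance of $f$ in coordinate $i$, given the other coordinates. It is convex in $f$. We use the It Ain't Over Till It's Over theorem of Mossel, O'Donnell and Oleszkiewicz~\cite[Theorem 4.9]{MOO}, in the following form.
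\begin{quote}
For all $a,b,\epsilon\in(0,1)$ there are $\theta,\tau\in(0,1)$, independent of $N$, with this property. Let $f\colon\{0,1\}^N\to[0,1]$ have mean at least $a/2$ and all influences at most $2\theta$. Let $D$ contain each coordinate independently with probability $\epsilon$. Then $\E(f\mid x_i,\ i\notin D)\ge\tau$ with probability at least $1-a/4$ over $x$ and $D$.
\end{quote}
The theorem in~\cite{MOO} is stated for a fixed mean, which we obtain by scaling $f$ down.

The next lemma adapts a reduction of Manurangsi~\cite{M}, who combined the test of Bansal and Khot~\cite{BK} with a technique of Raghavendra, Steurer and Tulsiani~\cite{RST}. His statement concerns bisections. We need many classes and small sets, so we include a proof. The method is theirs.

\begin{lemma}\label{gap}
Assume SSEH and fix a rational $a\in(0,\frac12)$. Given a finite set $M$ and a list of nonempty subsets, called hyperedges, with positive rational weights of sum one, it is NP-hard to distinguish the following cases.
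\begin{itemize}
\item[] Yes: $M$ can be partitioned into classes such that the hyperedges that meet two or more classes have total weight at most $a$, and so do the hyperedges inside any one class.
\item[] No: there is a probability distribution $h$ on $M$ such that every $T\subset M$ with $h(T)\ge a$ meets hyperedges of total weight at least $1-a$.
\end{itemize}
\end{lemma}

\begin{proof}
Choose an integer $K\ge1$ such that every binomial distribution with success probability at most $\frac12$ and mean at least $K$ has all point probabilities at most $a/2$. Put
\[
b=a^3/16,\qquad H=K/b+1,\qquad\epsilon=a/(4H).
\]
Take $\theta$ and $\tau$ from the theorem above, and an integer $\ell$ with $(1-\tau)^\ell\le a/4$. Put
\[
\xi=\frac a{20\ell H},\qquad\Lambda=\frac2{\xi^2\theta},\qquad\eta=\min\left\{\xi,\frac{a\theta}{8H\Lambda^2}\right\}.
\]
Take $\delta$ from SSEH and let $N=\lceil K/(b\delta)\rceil$, so that $1\le N\delta\le H$. None of these constants depends on $G$.

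\emph{The construction.} For $B\in W^N$ and $x\in\{0,1\}^N$, let $[B,x]$ be the multiset of the $B_i$ with $x_i=1$. Let $M$ be the set of these multisets. Draw $A\in W^N$ uniformly, and draw $x$ and $D$ as above. Then do the following independently for $j=1,\ldots,\ell$.
\begin{itemize}
\item To get $B^j$, move each coordinate of $A$ to a random neighbor, and then replace it by a uniform vertex with probability $\xi$.
\item To get $x^j$, resample the bits of $x$ in $D$, and then resample each bit with probability $\xi$.
\end{itemize}
Each outcome of positive probability gives a hyperedge $\{[B^j,x^j]\colon j\le\ell\}$, with that probability as its weight. The list can be computed in polynomial time.

\emph{The Yes case.} Classify the multisets by their number of elements in $S$, counted with multiplicity. The class of $[A,x]$ is binomial with parameters $N$ and $b\delta$, so it takes each value with probability at most $a/2$. The whole hyperedge lies in this class, unless one of the following happens for some $i$ and $j$:
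\begin{itemize}
\item $A_i\in S$ and $i\in D$;
\item $A_i\in S$ and bit $i$ is resampled in the second step for $x^j$;
\item exactly one of $A_i$ and $B^j_i$ lies in $S$.
\end{itemize}
Since $A_i$ and $B_i^j$ are both uniform, the last event has probability at most $2\delta(\eta+\xi)$. The total probability is at most $N\delta(\epsilon+5\ell\xi)\le a/2$. Both requirements follow.

\emph{The No case.} Let $h$ be the distribution of $[A,x]$ and suppose that $h(T)\ge a$. Let $f_B(x)$ be the probability that $[B,x']\in T$, where $x'$ is obtained from $x$ by resampling each bit with probability $\xi$. Let $\bar f_A=\E(f_B\mid A)$, with $B$ drawn like $B^1$. Given $A,x,D$, the $\ell$ members of the hyperedge are independent, and each lies in $T$ with probability $\E(\bar f_A\mid x_i,\ i\notin D)$. We show that $\bar f_A$ usually has a large mean and small influences.

For the mean, let $B$ be uniform, and put $y_i=B_i$ if $x_i=1$ and $y_i=*$ otherwise. For any function $\varphi$ of one coordinate,
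\[
\operatorname{Var}\E(\varphi(y_i)\mid B_i)\le b^2\,\E\varphi(B_i)^2\le b\,\E\varphi(y_i)^2.
\]
Thus this conditional expectation has $L^2$ norm at most $\sqrt b$ on functions of mean zero. It fixes constants and preserves means, so its $N$-th tensor power has the same property. The event $[B,x]\in T$ depends only on $y$. Hence $\E_xf_B$ has expectation $h(T)$ and variance at most $b$, and so does $\E_x\bar f_A$. By Chebyshev's inequality, $\E_x\bar f_A<a/2$ with probability at most $4b/a^2=a/4$.

For the influences, the Fourier expansion gives
\[
\sum_i\Inf_i(f_B)\le\max_dd(1-\xi)^{2d}\le1/\xi.
\]
Fix $i$ and all coordinates of $A$ other than $A_i$. Let $k(v)\in[0,1]$ be the expectation of $\Inf_i(f_B)$, given that the neighbor chosen in coordinate $i$ is $v$. This does not depend on $A_i$. Let $\bar k(u)$ be the expectation of $k$ at a random neighbor of $u$. By convexity, $\Inf_i(\bar f_A)\le\bar k(A_i)$.

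If $v$ is uniform, then so is $B_i$. Let $J$ be the set of the other coordinates that were replaced by uniform vertices. Given $J$, the coordinates in $J\cup\{i\}$ are exchangeable. Permuting $B$ permutes the influences, because $[B,x]$ is a multiset. These coordinates therefore have the same expected influence. As $|J|$ is binomial with parameters $N-1$ and $\xi$,
\[
\E\bar k=\E k\le\frac1\xi\,\E\frac1{|J|+1}\le\frac1{\xi^2N}\le\frac\delta{\xi^2}.
\]
Let $U=\{k\ge\theta\}$ and $U'=\{\bar k>2\theta\}$. By Markov's inequality $U\cup U'$ has density at most $\Lambda\delta$. From each vertex of $U'$, a random step lands in $U$ with probability at least $\theta$. By~\eqref{expansion} the density of $U'$ is at most $2\Lambda^2\eta\delta/\theta$. Summing over $i$, the probability that $\bar f_A$ has an influence above $2\theta$ is at most $2H\Lambda^2\eta/\theta\le a/4$.

So the theorem from~\cite{MOO} applies to $\bar f_A$, except with probability $a/2$. If it applies, the hyperedge misses $T$ with probability at most $a/4+(1-\tau)^\ell\le a/2$.
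\end{proof}

\begin{theorem}\label{threshold}
Assume SSEH. For every constant $1\le\kappa'<\kappa$, it is NP-hard to compute a number $v$ with $v\le V(X)\le\kappa'v$ for the OSR game, even if chains have at most two elements.
\end{theorem}

\begin{proof}
Fix a rational $t>0$ and take an instance from Lemma~\ref{gap}. Let $X$ consist of $M$ and the hyperedges, with each hyperedge below its members. A hyperedge of weight $w$ gets odds $tw$, and each element of $M$ gets odds $a/|M|$. Then $O_X=t+a$.

In the Yes case, let $Z$ be the set of hyperedges that meet two or more classes. Let $C_i$ consist of the $i$-th class and the hyperedges inside it. Since $O_{C_i}\le(t+1)a$, we have $\omega_{C_i}\le O_{C_i}e^{(t+1)a}$. The hyperedges outside $Z$ have total odds at least $t(1-a)$, and each has odds at most $ta$. Lemma~\ref{cyclic} and the inequality $\log(1+o)\ge o/(1+o)$ give
\[
r(X)\le\frac{(t+a)e^{(t+1)a}}{\exp\left(\frac{t(1-a)}{1+ta}\right)-1}.
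\]
This bound tends to $t/(e^t-1)$ as $a\to0$.

In the No case, take a linear extension $\sigma$. Let $m^*$ be the first element of $M$ at which the visited part of $M$ has $h$-measure at least $a$. The hyperedges after $m^*$ have total weight at most $a$. Hence $m^*$ and all later elements of $M$ have gain at most $e^{(t+1)a}$. The earlier ones have measure less than $a$ and gain at most $e^{t+a}$. Lemma~\ref{certificate}, with $y$ a multiple of $h$, gives
\[
r(X)\ge\frac1{e^{(t+1)a}+ae^{t+a}}.
\]
This bound tends to one as $a\to0$.

By Lemma~\ref{residue}, the ratio between the resulting bounds on the value tends to $(1+1/t)(1-e^{-t})$. For suitable $t$ and $a$ it exceeds $\kappa'$, and then $v$ distinguishes the two cases.
\end{proof}

\section{Conclusion}

With independent risks, the reciprocal of the value is the sum of the odds plus a residue. In the chained game, residues act as weights on antichains, and the game is easy whenever its subgames are. In the ordered game the residue is NP-hard to compute. Formula~\eqref{old} is not exact, but by Corollary~\ref{sharp} and Theorem~\ref{threshold} no polynomial-time algorithm has a better constant approximation factor, provided that SSEH holds and $\mathrm P\ne\mathrm{NP}$. We have not solved the OSR game on all series-parallel posets with $Pr(X)<\frac12$, nor on all posets with three maxima. We do not know whether these cases can be solved in polynomial time.

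\end{document}
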